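\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf
A Short Proof of the Feasibility and Cost Guarantees of Tube-based Model Predictive Control with an Optimal Guaranteed Cost Gain
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Massera, Terra and Wolf on constrained linear systems with structured norm-bounded uncertainties. The theorem states that their tube-based second order cone program approximates the feedback min-max control problem conservatively, in feasibility and in cost. The proof consists of one least-squares lemma and one induction. It establishes feasibility for every guaranteed cost gain for which the program is defined, and the cost bound for the trace-optimal gain that their synthesis produces. A scalar example shows that the cost bound can fail for other gains. For those gains, the same proof gives the bound after one constraint is modified.
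\end{abstract}

\section{INTRODUCTION}

Robust model predictive control (MPC) seeks inputs that keep an uncertain system within its constraints for every admissible uncertainty. Scokaert and Mayne \cite{scokaert} posed this task as a min-max problem with feedback, whose exact solution is expensive. Chisci et al. \cite{chisci} and Mayne et al. \cite{mayne} obtained tractable schemes by planning a nominal trajectory and using a fixed feedback to hold the true state in a tube around it. Rakovi\'c et al. \cite{rakovic} made the scale of the tube a decision variable. For unconstrained systems with norm-bounded uncertainties, Xie and Soh \cite{xie} and Petersen et al. \cite{petersen} designed guaranteed cost controllers (GCC), which come with a quadratic bound on the worst-case cost.

Massera, Terra and Wolf \cite{source} combined these two approaches in the tube-based guaranteed cost MPC (T-GCMPC). Their main result \cite[Theorem 4]{source} says that a second order cone program (SOCP) is a conservative approximation of the min-max problem. Its derivation passes through eight lemmas and a theory of invariant level-sets, and it imports two further results. One is a characterization of GCCs obtained from the generalized S-procedure \cite[Lemma 4.5]{massera2018}. The other is a cost transformation \cite[Lemma 2]{massera2017}, derived for one uncertainty block from dynamic programming and the Riccati recursion of \cite{xie}. Its extension to the setting of \cite{source} is asserted there without details.

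We know of no other proof of this theorem. The closest related work treats different controllers. K\"ohler et al. \cite{koehler} and Schwenkel et al. \cite{schwenkel} propagate a scalar bound on the prediction error, which the latter derive from a dissipation inequality. Parsi et al. \cite{parsi} bound worst-case costs over ellipsoidal tubes by the S-procedure and solve a semidefinite program online.

In this paper, we prove the theorem directly from the matrix inequalities that define the controller. The proof is simpler in three respects:
\begin{enumerate}
\item The GCC inequality is treated as a bound on a weighted least-squares residual. The cost transformation is then the Pythagorean theorem, for any number of blocks. No S-procedure, dynamic programming or Riccati theory is used.
\item One identity accounts for the disturbance bound, the tightened constraints and the cost constraint. It replaces the level-sets and their Minkowski sums.
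\item Stabilizability, observability, and the minimality and invariance of the tube are never invoked.
\end{enumerate}

The cost bound requires the GCC in the theorem to be understood as the trace-optimal one synthesized in \cite[Theorem 1]{source}. The cost transformation \cite[Lemma 5]{source} is stated for an arbitrary GCC, but we show that the cost bound is false in that generality. Our proof also covers arbitrary GCCs, at the price of modifying one constraint.

The tools are classical. The error feedback is that of \cite{mayne,source}, and the error bound is propagated as in \cite{source,schwenkel}. Completing the square around an optimal gain is standard in linear quadratic control and is used in \cite{chisci,massera2017}. Lemma~\ref{lem}(i) is a block form of the usual guaranteed cost estimate \cite{xie}, and Lemma~\ref{lem}(iii) is a policy improvement step in the spirit of Hewer \cite{hewer}. Our contribution is the short complete argument built from them, together with the counterexample and the repair.

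Section \ref{sec_prelim} fixes the problem and the controller data. Section \ref{sec_step} proves the lemma, and Section \ref{sec_main} proves the theorem. Section \ref{sec_examples} contains two examples, and Section \ref{sec_conclusion} concludes.

\section{PRELIMINARIES}
\label{sec_prelim}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|x\|_P^2 = x^T P x$. The uncertain system is
\begin{equation}
\begin{aligned}
x_{k+1} &= A x_k + B^u u_k + B^w w_k,\\
y_k &= C_y x_k + D_y^u u_k, \qquad w_k = \Delta_k y_k.
\end{aligned}
\label{eq_sys}
\end{equation}
Here $\Delta_k$ ranges over the set $\mathbb{D}$ of block diagonal matrices with $s$ blocks, of sizes $n_{pi} \times n_{qi}$, each of norm at most one. The corresponding blocks of $w_k$ and $y_k$ therefore satisfy
\begin{equation}
\|w_{k,i}\| \le \|y_{k,i}\|, \qquad i = 1,\dots,s.
\label{eq_blocks}
\end{equation}
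The constraint set and the stage cost are
\begin{align*}
\mathbb{C} &= \{(x,u) \mid H_x x + H_u u \le g\},\\
\ell(x,u) &= \|C_c x + D_c^u u\|^2,
\end{align*}
with $R = D_c^{uT} D_c^u \succ 0$. This is the factorized cost of \cite{source}, and it allows a cross term between $x$ and $u$.

\subsection{Guaranteed Cost Control}

Given $P \succ 0$ and multipliers $\upsilon_1,\dots,\upsilon_s$, put
\begin{gather*}
\Upsilon_p = \diag(\upsilon_i I_{n_{pi}}), \qquad \Upsilon_q = \diag(\upsilon_i I_{n_{qi}}),\\
M = P^{-1} - B^w \Upsilon_p B^{wT},\\
F = \begin{bmatrix} C_y\\ C_c\\ A \end{bmatrix}, \quad
G = \begin{bmatrix} D_y^u\\ D_c^u\\ B^u \end{bmatrix}, \quad
S = \begin{bmatrix} \Upsilon_q & 0 & 0\\ 0 & I & 0\\ 0 & 0 & M \end{bmatrix}.
\end{gather*}
In this notation, the linear matrix inequality (LMI) that \cite{source} imposes on the gain $K$ is
\begin{equation}
\begin{bmatrix} -S & (F - GK)P^{-1}\\ \star & -P^{-1} \end{bmatrix} \preceq 0.
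\label{eq_lmi}
\end{equation}
The SOCP penalizes input deviations with the weight\footnote{The matrices $\Lambda_p$ and $\Lambda_q$ in the formula of \cite{source} are $\Upsilon_p^{-1}$ and $\Upsilon_q^{-1}$; see \cite{massera2018}. We have restored a missing transpose.}
\begin{equation*}
\bar{R} = R + D_y^{uT} \Upsilon_q^{-1} D_y^u + B^{uT} M^{-1} B^u.
\end{equation*}
It is thus defined only when $S$ is invertible, which under \eqref{eq_lmi} means $S \succ 0$. With $W = S^{-1}$ we have $\bar{R} = G^T W G \succ 0$, and by the Schur complement \eqref{eq_lmi} is equivalent to
\begin{equation}
(F - GK)^T W (F - GK) \preceq P.
\label{eq_gcc}
\end{equation}

\begin{definition}
A pair $(K,P)$ with $P \succ 0$ is a GCC with multipliers $\upsilon_i$ if $S \succ 0$ and \eqref{eq_gcc} holds. It is optimal if no GCC $(K',P')$ with the same multipliers has $\tr P' < \tr P$.
\label{def_gcc}
\end{definition}

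The synthesis in \cite[Theorem 1]{source} minimizes $\tr P$ subject to \eqref{eq_lmi}, over the multipliers as well. A GCC that it returns is therefore optimal in this sense.

\subsection{Tube and Terminal Set}

The tube data are a gain $K_R$, a matrix $E_R \succ 0$ and scalars $a_\alpha, a_{\sigma_i} \ge 0$ such that
\begin{equation}
\begin{bmatrix}
-E_R & E_R A_R & E_R B^w\\
\star & -a_\alpha E_R & 0\\
\star & \star & -\diag(a_{\sigma_i} I_{n_{pi}})
\end{bmatrix} \preceq 0,
\label{eq_tube_lmi}
\end{equation}
where $A_R = A - B^u K_R$. This is one of the constraints of both tube designs in \cite[Theorems 2 and 3]{source}. The second design states it after a congruence with $\diag(E_R^{-1}, E_R^{-1}, I)$. Evaluating the quadratic form \eqref{eq_tube_lmi} at $(A_R e + B^w w,\, e,\, w)$ gives, for all $e$ and $w$,
\begin{equation}
\|A_R e + B^w w\|_{E_R}^2 \le a_\alpha \|e\|_{E_R}^2 + \sum_{i=1}^{s} a_{\sigma_i} \|w_i\|^2.
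\label{eq_tube}
\end{equation}

As in \cite{source}, the terminal set $\mathbb{R}_N = \{x \mid \|E_N^{1/2} x\| \le 1\}$ respects the constraints and is robustly invariant under $K$. That is, if $x_k \in \mathbb{R}_N$ and $u_k = -K x_k$, then $(x_k,u_k) \in \mathbb{C}$ and $x_{k+1} \in \mathbb{R}_N$ for every $\Delta_k \in \mathbb{D}$.

\subsection{Min-Max Robust Model Predictive Control}

A policy chooses each $u_k$ as a function of $x_0,\dots,x_k$.

\begin{definition}
Fix $x_0$ and a horizon $N$. A policy is admissible if, for every uncertainty sequence, $(x_k,u_k) \in \mathbb{C}$ for all $k \ge 0$. It is $N$-admissible if, for every uncertainty sequence, $(x_k,u_k) \in \mathbb{C}$ for $k < N$ and $x_N \in \mathbb{R}_N$. The infinite and finite horizon min-max values are
\begin{align*}
J^*(x_0) &= \inf \sup_{\Delta} \limsup_{t \to \infty} \Big( \sum_{k=0}^{t-1} \ell(x_k,u_k) + \|x_t\|_{P_N}^2 \Big),\\
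J_f^*(x_0) &= \inf \sup_{\Delta} \Big( \sum_{k=0}^{N-1} \ell(x_k,u_k) + \|x_N\|_P^2 \Big).
\end{align*}
The infima run over admissible and $N$-admissible policies, respectively, with $\inf \emptyset = +\infty$, and $0 \preceq P_N \preceq P$.
\label{def_minmax}
\end{definition}

These are the problems in Definition 1 and Lemma 4 of \cite{source}, with two conventions made explicit. First, both are feedback problems. The finite horizon one is printed there as an infimum over $\mathbf{u}$, but the derivation applies feedback, and Section \ref{sec_open} shows that it must. Second, the finite horizon cost has the single terminal weight $P$, and the weight $P_N$ inside the limit is at most $P$. The latter is what the bound $J_i \le x^T P x$ in \cite[Definition 2]{source} requires when the sum in $J_i$ is empty. It includes $P_N = 0$ and $P_N = P$.

\section{ONE-STEP COST BOUND}
\label{sec_step}

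Let
\begin{equation*}
L = \bar{R}^{-1} G^T W F
\end{equation*}
be the least-squares gain, for which $u = -Lx$ minimizes $\|Fx + Gu\|_W$.

\begin{lemma}
\label{lem}
Let $(K,P)$ be a GCC, and let $x^+$ be the successor in \eqref{eq_sys} of any $x$ under any $u$ and any $\Delta \in \mathbb{D}$. Then:
\begin{enumerate}
\item[(i)] $\ell(x,u) + \|x^+\|_P^2 \le \|Fx + Gu\|_W^2$;
\item[(ii)] $\|Fx + Gu\|_W^2 \le \|x\|_P^2 + \|u + Lx\|_{\bar{R}}^2$;
\item[(iii)] if $(K,P)$ is optimal, then $K = L$.
\end{enumerate}

\begin{proof}
(i) Put $\xi = Ax + B^u u$, $p = P x^+$ and $q = B^{wT} p$. Since $x^+ = \xi + B^w w$ and $P^{-1} = M + B^w \Upsilon_p B^{wT}$, completing two squares gives
\begin{align*}
\|x^+\|_P^2 &= 2 p^T x^+ - p^T P^{-1} p\\
&= (2 p^T \xi - p^T M p) + (2 q^T w - q^T \Upsilon_p q)\\
&\le \xi^T M^{-1} \xi + w^T \Upsilon_p^{-1} w.
\end{align*}
By \eqref{eq_blocks}, the last term is at most $y^T \Upsilon_q^{-1} y$. Adding $\ell(x,u)$ yields the three blocks of $\|Fx + Gu\|_W^2$.

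(ii) Since $G^T W (F - GL) = 0$, the Pythagorean theorem gives
\begin{equation}
\|Fx + Gu\|_W^2 = \|(F - GL)x\|_W^2 + \|u + Lx\|_{\bar{R}}^2.
\label{eq_pyth}
\end{equation}
Put $\Gamma = (K - L)^T \bar{R} (K - L) \succeq 0$. Taking $u = -Kx$ in \eqref{eq_pyth} and using \eqref{eq_gcc}, we find
\begin{equation}
(F - GL)^T W (F - GL) \preceq P - \Gamma \preceq P.
\label{eq_slack}
\end{equation}
Substituting \eqref{eq_slack} into \eqref{eq_pyth} proves (ii).

(iii) By \eqref{eq_slack}, $\Gamma \preceq P$, so $P' = P - \Gamma/2$ satisfies $0 \prec P' \preceq P$. Form $S'$ and $W'$ from $P'$ with the same multipliers. Inversion reverses the order of positive definite matrices, so $S' \succeq S \succ 0$ and $W' \preceq W$. Hence
\begin{equation*}
(F - GL)^T W' (F - GL) \preceq P - \Gamma \preceq P',
\end{equation*}
and $(L,P')$ is a GCC. Optimality forces $\tr \Gamma = 0$. As $\bar{R} \succ 0$, this means $K = L$.
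\end{proof}
\end{lemma}

\section{TUBE GUARANTEED COST MODEL PREDICTIVE CONTROL}
\label{sec_main}

For a matrix $V$, let $\mu(V) = \|V E_R^{-1/2}\|$, so that $\|Ve\| \le \mu(V) \|e\|_{E_R}$. The T-GCMPC value $\bar{J}^*(x_0)$ is the infimum of
\begin{equation*}
\|x_0\|_P^2 + \sum_{k=0}^{N-1} \gamma_k^2
\end{equation*}
over the sequences $z, \nu, \alpha, \sigma, \gamma$ that satisfy
\begin{subequations}
\label{eq_socp}
\begin{align}
\alpha_0 &\ge \|x_0 - z_0\|_{E_R}, \label{c_init}\\
z_{k+1} &= (A - B^u K) z_k + B^u \nu_k, \label{c_nom}\\
\alpha_{k+1} &\ge \Big( a_\alpha \alpha_k^2 + \sum_{i=1}^{s} a_{\sigma_i} \sigma_{k,i}^2 \Big)^{1/2}, \label{c_alpha}\\
\sigma_{k,i} &\ge \|(C_y - D_y^u K)_i z_k + (D_y^u)_i \nu_k\| \nonumber\\
&\qquad + \mu\big((C_y - D_y^u K_R)_i\big) \alpha_k, \label{c_sigma}\\
\gamma_k &\ge \|\nu_k\|_{\bar{R}} + \mu\big(\bar{R}^{1/2}(K_R - K)\big) \alpha_k, \label{c_gamma}\\
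g_j &\ge (H_x - H_u K)_j z_k + (H_u)_j \nu_k \nonumber\\
&\qquad + \mu\big((H_x - H_u K_R)_j\big) \alpha_k, \label{c_con}\\
1 &\ge \|E_N^{1/2} z_N\| + \mu(E_N^{1/2}) \alpha_N, \label{c_term}
\end{align}
\end{subequations}
for $0 \le k < N$, every block row $i$ and every constraint row $j$.

This is the program of \cite[Theorem 4]{source}. The initial condition is left implicit there, and \eqref{c_init} includes the choice $z_0 = x_0$, $\alpha_0 = 0$. The coefficient of $\alpha_k$ in \eqref{c_sigma} is a norm, as in \cite[Lemma 7]{source}. For a GCC that is not optimal, we also consider replacing \eqref{c_gamma} by
\begin{equation}
\gamma_k \ge \|\nu_k + (L - K) z_k\|_{\bar{R}} + \mu\big(\bar{R}^{1/2}(K_R - L)\big) \alpha_k.
\label{c_general}
\end{equation}

\begin{theorem}
\label{thm}
Let $(K,P)$ be a GCC, and let the tube data, the terminal set and the min-max problems be as in Section \ref{sec_prelim}.
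\begin{enumerate}
\item[(a)] Every feasible point of \eqref{eq_socp} defines a policy
\begin{equation}
u_k = \begin{cases}
-K z_k + \nu_k - K_R (x_k - z_k), & k < N,\\
-K x_k, & k \ge N,
\end{cases}
\label{eq_policy}
\end{equation}
that is both $N$-admissible and admissible.
\item[(b)] If $(K,P)$ is optimal, then for every $x_0$
\begin{equation}
J^*(x_0) \le J_f^*(x_0) \le \bar{J}^*(x_0).
\label{eq_chain}
\end{equation}
\item[(c)] If \eqref{c_gamma} is replaced by \eqref{c_general}, then (a) and \eqref{eq_chain} hold for every GCC.
\end{enumerate}

\begin{proof}
\emph{Feasibility.} Fix a feasible point and an uncertainty sequence, apply \eqref{eq_policy}, and put $e_k = x_k - z_k$. For $k < N$, \eqref{eq_sys} and \eqref{c_nom} give $e_{k+1} = A_R e_k + B^w w_k$. Moreover, for any matrices $V_x$ and $V_u$,
\begin{multline}
V_x x_k + V_u u_k = (V_x - V_u K) z_k + V_u \nu_k\\ + (V_x - V_u K_R) e_k.
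\label{eq_split}
\end{multline}
The last term has norm at most $\mu(V_x - V_u K_R) \alpha_k$ whenever
\begin{equation}
\|e_k\|_{E_R} \le \alpha_k.
\label{eq_ind}
\end{equation}

By \eqref{c_init}, the bound \eqref{eq_ind} holds for $k = 0$. Suppose it holds for some $k < N$. Applying \eqref{eq_split} to the $i$-th block row of $(C_y, D_y^u)$ and using \eqref{c_sigma}, we get $\|w_{k,i}\| \le \|y_{k,i}\| \le \sigma_{k,i}$. Then \eqref{eq_tube} and \eqref{c_alpha} give \eqref{eq_ind} for $k+1$. So it holds for all $k \le N$.

Now \eqref{eq_split} for the rows of $(H_x, H_u)$, together with \eqref{c_con}, gives $(x_k,u_k) \in \mathbb{C}$ for $k < N$. Likewise, $x_N = z_N + e_N$ lies in $\mathbb{R}_N$ by \eqref{c_term}. The policy is therefore $N$-admissible.

\emph{Cost.} In both (b) and (c) the feasible point satisfies \eqref{c_general}, because by Lemma \ref{lem}(iii) this constraint coincides with \eqref{c_gamma} for an optimal GCC. Thus \eqref{eq_split} with $(V_x, V_u) = (\bar{R}^{1/2} L, \bar{R}^{1/2})$ gives $\|u_k + L x_k\|_{\bar{R}} \le \gamma_k$. By Lemma \ref{lem}(i) and (ii),
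\begin{equation*}
\ell(x_k,u_k) + \|x_{k+1}\|_P^2 - \|x_k\|_P^2 \le \gamma_k^2.
\end{equation*}
Summing over $k < N$, we obtain
\begin{equation*}
\sum_{k=0}^{N-1} \ell(x_k,u_k) + \|x_N\|_P^2 \le \|x_0\|_P^2 + \sum_{k=0}^{N-1} \gamma_k^2.
\end{equation*}
The uncertainty sequence and the feasible point were arbitrary, so $J_f^*(x_0) \le \bar{J}^*(x_0)$.

\emph{Infinite horizon.} Continue any $N$-admissible policy by $u_k = -K x_k$ for $k \ge N$. The defining property of $\mathbb{R}_N$ makes it admissible, which completes (a). For $k \ge N$, Lemma \ref{lem}(i) and \eqref{eq_gcc} give $\ell(x_k,u_k) + \|x_{k+1}\|_P^2 \le \|x_k\|_P^2$. Hence, for all $t \ge N$,
\begin{equation}
\sum_{k=N}^{t-1} \ell(x_k,u_k) + \|x_t\|_P^2 \le \|x_N\|_P^2.
\label{eq_tail}
\end{equation}
Since $P_N \preceq P$, it follows that $J^*(x_0) \le J_f^*(x_0)$.
\end{proof}
\end{theorem}

Parts (a) and (b) are the feasibility and cost assertions of \cite[Theorem 4]{source}. Like that theorem, they concern a single solution of the program, rather than its receding horizon implementation.

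\begin{remark}
If $\ell(x,-Kx) > 0$ for all $x \ne 0$, then \eqref{eq_tail} implies $x_t \to 0$. In that case Theorem \ref{thm} holds for every $P_N \succeq 0$.
\end{remark}

\section{NUMERICAL EXAMPLES}
\label{sec_examples}

The following examples play no part in the proof. They show that two broader readings of \cite[Theorem 4]{source} are false. Both use
\begin{equation*}
x_{k+1} = A x_k + u_k + w_k, \quad y_k = \tfrac{1}{10} x_k, \quad \ell(x,u) = x^2 + u^2,
\end{equation*}
with $|\Delta_k| \le 1$ and $x_0 = 1$. This system is stabilizable and observable for every $\Delta$. The tube data are $K_R = A$, $E_R = 1$, $a_\alpha = 0$ and $a_{\sigma_1} = 1$. They satisfy \eqref{eq_tube_lmi} and the other constraints of the tube designs in \cite{source}. We take $z_0 = 1$ and $\alpha_0 = 0$.

\subsection{A Gain That Is Not Optimal}

Let $A = 2/5$, $K = 0$, $P = 4/3$ and $\upsilon_1 = 3/20$. Then $M = 3/5$, and \eqref{eq_gcc} reads $\frac{1}{15} + 1 + \frac{4}{15} \le \frac{4}{3}$, which holds. So $(K,P)$ is a GCC, with $\bar{R} = 8/3$ and $L = 1/4 \ne K$.

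Take $N = 1$, the constraint $x - u \le 3/4$, and the terminal set $\mathbb{R}_N = [-3/4, 3/4]$. The point
\begin{equation*}
\nu_0 = \tfrac14, \quad z_1 = \tfrac{13}{20}, \quad \sigma_{0,1} = \alpha_1 = \tfrac{1}{10}, \quad \gamma_0 = \tfrac{1}{\sqrt{6}}
\end{equation*}
satisfies \eqref{eq_socp}, so $\bar{J}^*(1) \le 4/3 + 1/6 = 3/2$. However, every admissible policy has $u_0 \ge 1/4$, and $\Delta_0 = 1$ then gives $x_1 \ge 3/4$. Therefore
\begin{equation*}
J^*(1) \ge 1 + \tfrac{1}{16} + \tfrac{9}{16} = \tfrac{13}{8} > \bar{J}^*(1).
\end{equation*}
Optimality thus cannot be dropped from Theorem \ref{thm}(b). With \eqref{c_general}, the same plan requires $\gamma_0^2 \ge 2/3$ and gives the valid bound $2$.

\subsection{Open-Loop Input Sequences}
\label{sec_open}

Let $A = 2$, $N = 5$ and $\mathbb{R}_N = [-1,1]$, with no state or input constraints. Take any GCC, for instance $K = 2$, $P = 6$, $\upsilon_1 = 1/10$. The terminal set is invariant by Lemma \ref{lem}(i) and \eqref{eq_gcc}. The program \eqref{eq_socp} is feasible: choose $\nu_0 = K - 2$, $z_k = \nu_k = 0$ for $k \ge 1$, $\sigma_{k,1} = \alpha_{k+1} = 10^{-k-1}$, and $\gamma_k$ large enough.

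Now fix any input sequence in advance. The two uncertainty sequences with $\Delta_0 = \pm 1$ and $\Delta_k = 0$ for $k \ge 1$ lead to values of $x_5$ that differ by $2^4/5 > 2$. They cannot both lie in $\mathbb{R}_N$. The finite horizon problem would thus be infeasible if it were restricted to open-loop inputs.

\section{CONCLUSION}
\label{sec_conclusion}

The feasibility guarantee of the T-GCMPC follows from an induction on the norm of the prediction error. Its cost guarantee follows from the Pythagorean theorem, because a trace-optimal guaranteed cost gain is a least-squares gain. For other gains the cost guarantee can fail, and measuring the input deviation from the least-squares gain restores it within an SOCP of the same size.

\begin{thebibliography}{99}

\bibitem{chisci}
L.~Chisci, J.~A. Rossiter, and G.~Zappa, ``Systems with persistent disturbances: predictive control with restricted constraints,'' \emph{Automatica}, vol.~37, no.~7, pp. 1019--1028, 2001.

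\bibitem{hewer}
G.~A. Hewer, ``An iterative technique for the computation of the steady state gains for the discrete optimal regulator,'' \emph{IEEE Trans. Autom. Control}, vol.~16, no.~4, pp. 382--384, 1971.

\bibitem{koehler}
J.~K\"ohler, R.~Soloperto, M.~A. M\"uller, and F.~Allg\"ower, ``A computationally efficient robust model predictive control framework for uncertain nonlinear systems,'' arXiv:1910.12081, 2019.

\bibitem{massera2017}
C.~M. Massera, M.~H. Terra, and D.~F. Wolf, ``Guaranteed cost approach for robust model predictive control of uncertain linear systems,'' in \emph{Proc. American Control Conference}, 2017, arXiv:1606.03437.

\bibitem{massera2018}
C.~M. Massera, M.~H. Terra, and D.~F. Wolf, ``Optimal guaranteed cost control of discrete-time linear systems subject to structured uncertainties,'' arXiv:1809.07482, 2018.

\bibitem{source}
C.~M. Massera, M.~H. Terra, and D.~F. Wolf, ``Tube-based guaranteed cost robust model predictive control for linear systems subject to parametric uncertainties,'' arXiv:2012.05349, 2020.

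\bibitem{mayne}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, pp. 219--224, 2005.

\bibitem{parsi}
A.~Parsi, A.~Iannelli, and R.~S. Smith, ``Scalable tube model predictive control of uncertain linear systems using ellipsoidal sets,'' arXiv:2204.02134, 2022.

\bibitem{petersen}
I.~R. Petersen, D.~C. McFarlane, and M.~A. Rotea, ``Optimal guaranteed cost control of discrete-time uncertain linear systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~8, no.~8, pp. 649--657, 1998.

\bibitem{rakovic}
S.~V. Rakovi\'c, B.~Kouvaritakis, R.~Findeisen, and M.~Cannon, ``Homothetic tube model predictive control,'' \emph{Automatica}, vol.~48, no.~8, pp. 1631--1638, 2012.

\bibitem{schwenkel}
L.~Schwenkel, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Model predictive control for linear uncertain systems using integral quadratic constraints,'' arXiv:2104.05444, 2021.

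\bibitem{scokaert}
P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~8, pp. 1136--1142, 1998.

\bibitem{xie}
L.~Xie and Y.~C. Soh, ``Control of uncertain discrete-time systems with guaranteed cost,'' in \emph{Proc. 32nd IEEE Conference on Decision and Control}, 1993, pp. 56--61.

\end{thebibliography}
\end{document}
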